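# Capturing Nonnegative Sparse Vectors and Ridge Functions from Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable recovery of $k$-sparse vectors in $\mathbb R^N$ requires of order $k\log(N/k)$ linear measurements, and for deterministic methods adaptivity does not change this order. We show that it does when the sparse vectors are nonnegative. The least number of deterministic adaptive measurements that recovers every vector, to within a constant times its $\ell_1$ distance from the nonnegative $k$-sparse vectors, has exact order $k\log(N/k)/\log\log(N/k)$. The upper bound is an explicit algorithm. The lower bound follows from a waist inequality for adaptive linear measurements in Banach spaces. As a consequence, the rate of Cohen, Daubechies, DeVore, Kerkyacharian and Picard for capturing ridge functions from point queries is not optimal, which answers their question. We obtain the optimal rate when the ridge direction may have a small negative part, and also when the number of rounds of queries is polylogarithmic.

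## 1 Introduction

We study how many queries are needed to recover a high dimensional object when each query may depend on the previous answers and the error bound must hold without exception. Our starting point is a question of Cohen, Daubechies, DeVore, Kerkyacharian and Picard [5] about ridge functions $f(x)=g(a\cdot x)$ on $\Omega=[0,1]^N$.

Fix $s>1$, $0<q<1$, $M_0>0$ and $M_1\ge1$. For $0\le\delta\le1$, let $\mathcal R_\delta$ consist of the ridge functions with

$$\sum_{i=1}^N a_i=1,\qquad \|a^-\|_1\le\delta,\qquad \max_j j^{1/q}a_j^*\le M_1,\qquad \|g\|_{C^s[-\delta,1+\delta]}\le M_0. \tag{1.1}$$

Here $a^-$ is the negative part of $a$, and $a^*$ is the decreasing rearrangement of $|a|$. The $C^s$ norm is the sum of the uniform norms of the derivatives of order less than $s$ and the Hölder seminorm of the last of these. The class treated in [5] is $\mathcal R_0$. For $t\ge1$ we write

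$$\lambda(t):=1+\log t,\qquad \Lambda(t):=\frac{\lambda(t)}{1+\log\lambda(t)}. \tag{1.2}$$

It is proved in [5] that, for $L<N$, every $f\in\mathcal R_0$ can be recovered from $O(L)$ adaptive point values with error

$$\|f-\hat f\|_{C(\Omega)}\le CM_0\Big(L^{-s}+M_1\big(\lambda(N/L)/L\big)^{1/q-1}\Big). \tag{1.3}$$

This bound is shown there to be optimal apart from the factor $\lambda(N/L)$. Whether adaptive algorithms need that factor is left open in [5, §6.2]. The usual lower bound compares $a$ with $-a$, and positivity excludes this comparison. Later work has treated other domains, several directions and unknown signs [8, 10, 16].

The question leads to a basic problem in compressed sensing. Let $\Sigma_k^+$ be the set of nonnegative vectors with at most $k$ nonzero entries, and let $\sigma_k^+(a)$ be the $\ell_1$ distance from $a$ to $\Sigma_k^+$. How many adaptive linear measurements are needed to guarantee

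$$\|a-\hat a\|_1\le B\,\sigma_k^+(a)\qquad\text{for all }a\in\mathbb R^N, \tag{1.4}$$

with a fixed constant $B$?

For nonadaptive measurements the answer is of order $k\lambda(N/k)$; see [4, 7, 11]. For signed sparse vectors and $k\ge2$, that order is necessary even with adaptivity, as one sees by answering zero to every measurement. Adaptive bisection for nonnegative vectors also costs a logarithm per entry [1, 6]. Exactly sparse nonnegative vectors are determined by $2k+1$ measurements [9, 19], but not with a dimension-free constant in (1.4). Randomized adaptive methods can replace the logarithm by an iterated logarithm [14, 17], but they are allowed to fail with positive probability. Finally, deterministic adaptivity is known to help on certain nonsymmetric convex sets [15, 18].

Our main result, Theorem 4.4, is that for every fixed $B\ge3$ and all $1\le k\le N$, the least number $n$ of deterministic adaptive measurements giving (1.4) satisfies

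$$n\asymp k\,\Lambda(N/k). \tag{1.5}$$

For large $N/k$ this is $k\log(N/k)/\log\log(N/k)$. To our knowledge, both the upper and the lower bound are new.

The upper bound is proved in §3. The ratio of a first moment to a total mass suggests which of $R$ subintervals contains a large entry, a device also used in [14]. The suggestion is wrong only if mass of relative size about $1/R$ lies in the other subintervals. That mass is then separated from the large entry and cannot mislead its search again.

The lower bound is proved in §4. We show that every adaptive scheme has a fiber whose neighborhood carries a large part of a given probability measure. The estimate involves the constant for unconditionality of martingale differences. In our application this constant is $\lambda(N/k)$, and its logarithm is the denominator in (1.5).

In §5 we return to ridge functions. For $2\le L\le N/2$, put

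$$\rho:=\min\Big\{1,\;M_1\big(\Lambda(N/L)/L\big)^{1/q-1}\Big\}. \tag{1.6}$$

We show that $L$ queries give error $CM_0(L^{-s}+\rho)$ on $\mathcal R_\delta$ whenever $\delta\le\rho$. Thus the second term in (1.3) can be improved by an unbounded factor. The new rate is optimal among all deterministic algorithms when $\rho\,\lambda(N/L)^{-A}\le\delta\le\rho$, for any fixed $A$. For $\delta=0$, it is optimal among algorithms with at most $\lambda(N/L)^A$ rounds. These include our algorithm when $A$ is large enough, and all algorithms when $L\le\lambda(N/L)^A$. We do not settle $\delta=0$ with more rounds than this; see §6.

## 2 Measurement and martingale preliminaries

All algorithms in this paper are deterministic. A *scheme with $n$ measurements* on a finite dimensional real normed space $X$ observes $y_t=\phi_t(a)$, $t=1,\dots,n$. The linear functional $\phi_t$ is an arbitrary function of $y_1,\dots,y_{t-1}$, and the output is an arbitrary function of all the answers. A scheme that stops early is completed with zero functionals. It has $r$ *rounds* if the measurements come in at most $r$ batches, each determined by the answers to the earlier batches.

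A *fiber* is a nonempty set consisting of all inputs that produce a given sequence of answers. These answers determine the functionals. Hence a fiber is an affine subspace defined by $n$ linear equations.

For $1<p<\infty$ and an $X$-valued random variable $Z$, write $\|Z\|_{L_p}:=(\mathbb E\|Z\|_X^p)^{1/p}$. The UMD constant $\beta=\beta_p(X)\ge1$ is the least number such that changing the signs of the terms of any sum of martingale differences multiplies its $L_p$ norm by at most $\beta$. Let $\chi_t$ be independent uniform signs, independent of all other variables. We use three standard facts; see [13, Chapters 3 and 4].

**Property M1:** For every martingale difference sequence $(d_t)$,

$$\beta^{-1}\Big\|\sum d_t\Big\|_{L_p}\le\Big\|\sum\chi_td_t\Big\|_{L_p}\le\beta\Big\|\sum d_t\Big\|_{L_p}.$$

**Property M2** (Kahane's contraction principle): Multiplying each $Z_t$ by a real random variable of modulus at most one does not increase $\|\sum\chi_tZ_t\|_{L_p}$.

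**Property M3** (Bourgain's version of Stein's inequality): For increasing $\sigma$-algebras $\mathcal G_t$ and arbitrary $Z_t\in L_p$,

$$\Big\|\sum\chi_t\,\mathbb E(Z_t\mid\mathcal G_t)\Big\|_{L_p}\le\beta\Big\|\sum\chi_tZ_t\Big\|_{L_p}.$$

Burkholder's theorem [2], applied in each coordinate, gives

$$\beta_p(\ell_p^N)=\frac1{p-1},\qquad 1<p\le2. \tag{2.1}$$

For a set of indices $J$, we write $a(J):=\sum_{i\in J}a_i$ and denote by $a_J$ the restriction of $a$ to $J$. The constants $c_0,C_0$ are absolute.

## 3 An adaptive measurement algorithm

Let $1\le k<N$ and $\lambda:=\lambda(N/k)$. Let $R=2^d$ be the least power of two with $R\ge\sqrt\lambda$, so that $2\le R<2\sqrt\lambda$. Put $D:=\lceil\log_R(N/k)\rceil$ and extend $a$ by zeros to length $kR^D$.

We arrange the indices in $k$ complete $R$-ary trees of height $D$, and identify each *node* with the set of indices below it. The *leaves* are the singletons. A *bundle* of a node $I$ is a union of at least two, but not all, children of $I$. Nodes and bundles are called *cells*.

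The algorithm maintains a partition into cells, together with a measured value $w(J)$ of $a(J)$ for each cell $J$. All measurement vectors have entries in $[0,1]$. For use in §5, we allow each answer an error of at most $\tau\ge0$. A cell other than a leaf is split by one of the following rules.

**Splitting a node.** Let $I$ have children $I_0,\dots,I_{R-1}$. Measure $\sum_j(j/R)\,a(I_j)$, and let $z$ be $R$ times the answer. Choose $j\in\{0,\dots,R-1\}$ minimizing $|z-jw(I)|$. Replace $I$ by $I_j$ and $I\setminus I_j$, and measure both masses.

**Splitting a bundle.** Divide the children that make up the bundle into two groups whose sizes differ by at most one. Replace the bundle by the two resulting cells, and measure both masses.

Ties are resolved by any fixed rule. Any two cells created in this way are nested or disjoint. A chain of created bundles of one node has length at most $d$. Therefore a chain of created cells other than leaves has length at most $D(d+1)$. We set

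$$W:=2kD+13kdR,\qquad H:=\min\{W,D(d+1)\},\qquad P:=\lceil W/H\rceil.$$

**QSTEP1: Measure the roots.** Start with the partition into the $k$ roots and measure their masses.

**QSTEP2: Split the heaviest cells.** Perform $2H$ stages. In each stage, split the $P$ cells with the largest values $w(J)$ among the current cells that are not leaves. If there are fewer than $P$ such cells, split them all.

**RSTEP: Keep the isolated entries.** Set $\hat a_i:=w(\{i\})$ if $\{i\}$ belongs to the final partition, and $\hat a_i:=0$ otherwise.

For the analysis, fix any decomposition $a=u+\zeta$ with $u\in\Sigma_k^+$. Put

$$S:=\operatorname{supp}u,\qquad \sigma:=\|\zeta\|_1,\qquad \theta:=\sigma/k+20R\tau.$$

A created cell is *heavy* if $w(J)>\theta$, and *light* otherwise. The algorithm does not need to know $\theta$.

**Lemma 3.1** *At most $W$ heavy cells other than leaves are created.*

**Proof:** A heavy cell $J$ that misses $S$ satisfies $\|\zeta_J\|_1\ge a(J)>\sigma/k$. Thus a disjoint family of heavy cells has at most $k$ members that miss $S$, and at most $2k$ members altogether. Applying this on each level gives at most $2kD$ heavy nodes other than leaves.

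It remains to count the heavy bundles. Let $\mathcal D$ be the set of nodes that have one. We claim that for $I\in\mathcal D$ and every child $I_i$ of $I$,

$$b:=\sum_{j\ne i}|a(I_j)|>\frac{\theta}{10R}. \tag{3.1}$$

Suppose that this fails. If $a(I_i)\le\theta/2$, then every created bundle $J$ of $I$ has $w(J)\le\theta/2+b+\tau\le\theta$, which contradicts $I\in\mathcal D$. If $a(I_i)>\theta/2$, then

$$w(I)>\theta/2-b-\tau\ge2\theta/5,\qquad |z-iw(I)|\le R(b+2\tau)\le\theta/5.$$

Hence the splitting rule selects $I_i$. Every created bundle $J$ of $I$ then avoids $I_i$, so $w(J)\le b+\tau\le\theta$. This is again a contradiction, and (3.1) follows.

Let $\mathcal T$ be the forest of all nodes that contain a point of $S$ or a member of $\mathcal D$. A minimal node of $\mathcal T$ is either a leaf $\{i\}$ with $i\in S$, or a member of $\mathcal D$ that misses $S$. Nodes of the second kind contain disjoint heavy bundles that miss $S$. So $\mathcal T$ has at most $2k$ minimal nodes, and consequently at most $2k$ nodes with several children in $\mathcal T$.

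Every other $I\in\mathcal D$ has exactly one child $I'$ in $\mathcal T$. The corresponding sets $I\setminus I'$ are pairwise disjoint and miss $S$. By (3.1), each satisfies $\|\zeta_{I\setminus I'}\|_1>\sigma/(10Rk)$. Therefore

$$\#\mathcal D\le4k+10Rk\le12Rk. \tag{3.2}$$

For $I\in\mathcal D$, let $m(I)$ be the number of minimal elements among the heavy bundles of $I$. Then $I$ has at most $d\,m(I)$ heavy bundles. Order these minimal bundles and the nodes of $\mathcal D$ together by inclusion. In the resulting forest, $I$ has at least $m(I)$ children. The minimal elements of this forest are disjoint heavy cells, so there are at most $2k$ of them. Hence $\sum_{I\in\mathcal D}(m(I)-1)\le2k$. By (3.2), the number of heavy bundles is at most $d(12Rk+2k)\le13kdR$. □

**Theorem 3.2** *The algorithm uses at most $n:=k+12W\le C_0k\Lambda(N/k)$ measurements in at most $C_0\lambda(N/k)$ rounds. For every $a\in\mathbb R^N$,*

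$$\|a-\hat a\|_1\le3\sigma_k^+(a)+2n\tau. \tag{3.3}$$

**Proof:** Each split uses at most three measurements, and $HP\le2W$. This gives at most $k+12W$ measurements. Since $\log R\ge(1+\log\lambda)/4$, we have $D\le1+4\Lambda(N/k)$. Also $dR\le2\sqrt\lambda\log_2(2\sqrt\lambda)$, which is bounded by a constant times $\Lambda(N/k)$. Each stage takes two rounds, so the number of rounds is at most $1+4D(d+1)\le C_0\lambda$.

By Lemma 3.1, at most $W/P\le H$ stages split $P$ heavy cells. In each of the remaining stages, of which there are at least $H$, every current heavy cell other than a leaf is split.

Let $U$ be the set of indices that are not isolated at the end, and let $i\in U$. If every created cell containing $i$ were heavy, we would obtain a chain of $H+1$ heavy cells, none of them a leaf. The definition of $H$ and Lemma 3.1 exclude this. So $i$ lies in a light cell.

The maximal light cells that meet $S$ are disjoint, number at most $k$, and cover $S\cap U$. Each of them satisfies $u(J)\le\theta+\tau+\|\zeta_J\|_1$. Since $u\ge0$, it follows that $\|u_U\|_1\le k(\theta+\tau)+\sigma$. Therefore

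$$\|a-\hat a\|_1\le n\tau+\|u_U\|_1+\sigma\le3\sigma+(n+21Rk)\tau\le3\sigma+2n\tau.$$

Minimizing over $u$ proves (3.3). □

## 4 Optimality of the algorithm

From now on all measurements are exact. We first show that many points of any distribution lie close to a single fiber. This is an analogue of Gromov's waist inequality [12], which was recently applied to noisy adaptive measurements in [20]. Gromov's theorem concerns continuous maps, whereas the answers of a scheme need not even be measurable functions of the input.

Our method is to round each answer at random to a grid. We move the input slightly so that the rounded answer is exact, in a direction that preserves all earlier answers.

**Theorem 4.1** *Let $1<p<\infty$, $\beta=\beta_p(X)$ and $0<\gamma\le1$. Let $\mu$ be a finitely supported probability measure on the unit ball of $X$. Every scheme with $n$ measurements has a fiber $F$ such that*

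$$\mu\{u:\operatorname{dist}_X(u,F)\le\gamma\}\ge\frac12\Big(\frac{\gamma}{250\,\beta^3}\Big)^n. \tag{4.1}$$

**Proof:** Put $\eta:=\gamma/(10\beta^3)$. We construct random vectors $a_0,\dots,a_n$ and increasing $\sigma$-algebras $\mathcal G_t$ such that the first $t$ answers on the input $a_t$ are $\mathcal G_t$-measurable. All variables take finitely many values. Let $a_0$ have law $\mu$, and let $\mathcal G_0$ be trivial.

At step $t$, the next functional $\phi_t$ is $\mathcal G_{t-1}$-measurable. Define

$$\bar a_{t-1}:=\mathbb E(a_{t-1}\mid\mathcal G_{t-1}),\qquad \xi_t:=\phi_t(a_{t-1}-\bar a_{t-1}).$$

Let $\nu_t\in\{-1,1\}$ be the sign of $\xi_t$, with $\nu_t=1$ if $\xi_t=0$, and put

$$v_t:=\mathbb E\big(\nu_t(a_{t-1}-\bar a_{t-1})\mid\mathcal G_{t-1}\big).$$

For $i<t$, both $\phi_i$ and $\phi_i(a_{t-1})$ are $\mathcal G_{t-1}$-measurable. It follows that

$$\phi_i(v_t)=0\quad(i<t),\qquad \omega_t:=\phi_t(v_t)=\mathbb E(|\xi_t|\mid\mathcal G_{t-1}). \tag{4.2}$$

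Set $z_t:=\xi_t/(\eta\omega_t)$. If $\omega_t=0$, then $\xi_t=0$ and we set $z_t:=0$. Let $\mathcal F_{t-1}$ be generated by all random choices made so far, including $a_0$. Choose a random integer $j_t\in\{\lfloor z_t\rfloor,\lceil z_t\rceil\}$ with $\mathbb E(j_t\mid\mathcal F_{t-1})=z_t$, and define

$$a_t:=a_{t-1}+\eta(j_t-z_t)v_t.$$

Let $\mathcal G_t$ be generated by $\mathcal G_{t-1}$, $\nu_t$ and $j_t$. By (4.2), the first $t-1$ answers are unchanged, and the next answer is

$$\phi_t(a_t)=\phi_t(\bar a_{t-1})+\eta\omega_tj_t.$$

This is $\mathcal G_t$-measurable, which completes the construction. In particular, the sequence $(\nu_t,j_t)_{t\le n}$ determines the fiber that contains $a_n$.

We next bound the total displacement. The sequence $(a_t)$ is a martingale for $(\mathcal F_t)$. Since $\mathcal G_t\subset\mathcal F_t$, we have $\bar a_t:=\mathbb E(a_t\mid\mathcal G_t)=\mathbb E(a_n\mid\mathcal G_t)$. So $d_t:=\bar a_t-\bar a_{t-1}$ is a martingale difference sequence for $(\mathcal G_t)$. The sign $\nu_t$ is measurable with respect to both $\mathcal G_t$ and $\mathcal F_{t-1}$. Hence

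$$\mathbb E(\nu_td_t\mid\mathcal G_{t-1})=\mathbb E\big(\nu_t(a_t-\bar a_{t-1})\mid\mathcal G_{t-1}\big)=v_t.$$

Properties M1 and M2, followed by M3, M2 and M1, give

$$\|a_n-a_0\|_{L_p}\le\eta\beta\Big\|\sum\chi_tv_t\Big\|_{L_p}\le\eta\beta^2\Big\|\sum\chi_td_t\Big\|_{L_p}\le\eta\beta^3\|\bar a_n-\bar a_0\|_{L_p}.$$

The last norm is at most $2\|a_n\|_{L_p}\le2(1+\|a_n-a_0\|_{L_p})$. Since $2\eta\beta^3=\gamma/5\le1/5$, we obtain $\|a_n-a_0\|_{L_p}\le\gamma/4$.

Finally, we count fibers. The integers $\lfloor z_t\rfloor$ and $\lceil z_t\rceil$ never have opposite signs, so $\mathbb E|j_t|=\mathbb E|z_t|\le1/\eta$. By Markov's inequality, with probability at least $1/2$ we have both

$$\|a_n-a_0\|_X\le\gamma\qquad\text{and}\qquad\sum_t|j_t|\le4n/\eta. \tag{4.3}$$

Since $j_t=\nu_t|j_t|$, the number of sequences $(\nu_t,j_t)_{t\le n}$ allowed by (4.3) is at most

$$2^n\binom{\lfloor4n/\eta\rfloor+n}{n}\le\big(2e(1+4/\eta)\big)^n\le(250\beta^3/\gamma)^n.$$

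One of these sequences therefore occurs together with (4.3) with probability at least the right side of (4.1). On that event, $a_0$ is within distance $\gamma$ of one fixed fiber. □

The displacement in this proof need not preserve positivity. The next lemma keeps the input inside a given convex set, at a cost that depends on the number of rounds. For one round it is a volume argument of the kind used in [7, 11].

**Lemma 4.2** *Let $\mu$ be a finitely supported probability measure on a convex set $K\subset X$, and let $0<\gamma\le1$. Every scheme with $n$ measurements and $r$ rounds has a fiber $F$ such that*

$$\mu\big\{u:\ F\cap\big((1-\gamma)u+\gamma K\big)\ne\emptyset\big\}\ge(\gamma/r)^n.$$

**Proof:** Put $\eta:=\gamma/r$. We construct sets $E_i\subset\operatorname{supp}\mu$ and points

$$a_i(u)\in(1-\eta)^iu+\big(1-(1-\eta)^i\big)K,\qquad u\in E_i,$$

that give the same answers during the first $i$ rounds. We also ensure that $\mu(E_i)\ge\eta^{n_i}$, where $n_i$ is the number of these answers. We start from $E_0=\operatorname{supp}\mu$ and $a_0(u)=u$.

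Let $Q\subset K$ be the convex hull of the points $a_i(u)$. All points of $Q$ give the same answers so far, so they share the next batch $\Phi:X\to\mathbb R^m$. Each set $(1-\eta)\Phi a_i(u)+\eta\Phi Q$ is contained in $\Phi Q$. It occupies a fraction at least $\eta^m$ of $\Phi Q$, with volume taken in the affine hull of $\Phi Q$. By averaging, some point $y$ belongs to these sets for all $u$ in a subset $E_{i+1}\subset E_i$ with $\mu(E_{i+1})\ge\eta^m\mu(E_i)$. For such $u$, choose $a_{i+1}(u)\in(1-\eta)a_i(u)+\eta Q$ with $\Phi a_{i+1}(u)=y$.

The lemma follows after $r$ rounds, because $(1-\eta)^r\ge1-\gamma$ and the sets $(1-t)u+tK$ increase with $t\in[0,1]$. □

We apply both results to a separated family of sparse vectors.

**Lemma 4.3** *Let $N\ge64k$, $\lambda=\lambda(N/k)$ and $0<\gamma\le1$. Suppose that a scheme on $\mathbb R^N$ with $n$ measurements and $r$ rounds satisfies*

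$$\text{(i)}\quad n\log(700\lambda^3/\gamma)\le k\lambda/8\qquad\text{or}\qquad\text{(ii)}\quad n\log(2r/\gamma)\le k\lambda/8.$$

*Then one fiber contains two vectors $u+\zeta$ and $u'+\zeta'$ with the following properties. The vectors $u,u'\in\{0,1\}^N$ each have $k$ ones, and $\|u-u'\|_1\ge k$. The vectors $\zeta,\zeta'$ each have at most $n$ nonzero entries and $\ell_1$ norm at most $\gamma k$. In case (ii), they can also be taken nonnegative.*

**Proof:** Take $k$ disjoint blocks of $M:=\lfloor N/k\rfloor$ indices, and consider the $M^k$ binary vectors with a single one in each block and zeros elsewhere. Let $\mathcal C$ be a maximal family of these whose members differ pairwise in at least $k/2$ blocks. Each member excludes at most $2^kM^{k/2}$ vectors. Since $M\ge64$,

$$\#\mathcal C\ge(M/4)^{k/2}\ge2(M/16)^{k/2}>2e^{k\lambda/8}. \tag{4.4}$$

In case (i), take $p=1+1/\lambda$ and $\|\cdot\|_X=k^{-1/p}\|\cdot\|_p$. Then $\mathcal C$ lies in the unit ball, and $\beta=\lambda$ by (2.1). Hölder's inequality gives

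$$\|\zeta\|_1\le k(N/k)^{1/(\lambda+1)}\|\zeta\|_X\le ek\|\zeta\|_X.$$

Apply Theorem 4.1 to the uniform measure on $\mathcal C$, with $\gamma/e$ in place of $\gamma$. By (i) and (4.4), the resulting lower bound exceeds $1/\#\mathcal C$. So two members of $\mathcal C$ are within $\ell_1$ distance $\gamma k$ of one fiber.

In case (ii), apply Lemma 4.2 to the uniform measure on $(1+\gamma)\mathcal C$, with $K$ its convex hull and $\gamma/(1+\gamma)$ in place of $\gamma$. By (ii) and (4.4), one fiber meets $u+\gamma\operatorname{conv}\mathcal C$ for two different $u\in\mathcal C$.

It remains to reduce the supports. Minimize the $\ell_1$ norm over all $\tilde\zeta$ in a fixed closed orthant containing $\zeta$ such that $u+\tilde\zeta$ lies in the fiber. In case (ii), use the nonnegative orthant. This is a linear program with $n$ equality constraints, so it has a solution with at most $n$ nonzero entries. The same applies to $\zeta'$. □

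**Theorem 4.4** *Let $B\ge3$ and $1\le k\le N$. The least number $n$ of measurements of a scheme satisfying (1.4) obeys*

$$c\,k\Lambda(N/k)\le n\le C_0\,k\Lambda(N/k),$$

*where $c>0$ depends only on $B$. If (1.4) is required only for $a\ge0$, a scheme with $r$ rounds still needs at least $c\,k\lambda(N/k)/\log(2r)$ measurements.*

**Proof:** The upper bound is Theorem 3.2 with $\tau=0$, and is trivial for $k=N$.

If $n<k$, the fiber through the vector with $k$ ones followed by zeros contains a nontrivial segment in $\Sigma_k^+$. Exact recovery on $\Sigma_k^+$ is then impossible. Thus $n\ge k$, which proves both lower bounds when $N<64k$.

For $N\ge64k$, take $\gamma=1/(3B+3)$. If condition (i) of Lemma 4.3 held, the common output for $u+\zeta$ and $u'+\zeta'$ would be within $(B+1)\gamma k=k/3$ of both $u$ and $u'$. This contradicts $\|u-u'\|_1\ge k$. Hence (i) fails, which gives the first lower bound. The same argument with condition (ii) uses only nonnegative inputs and gives the second. □

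## 5 The case of ridge functions

In this section $2\le L\le N/2$, $\lambda:=\lambda(N/L)$, $\Lambda:=\Lambda(N/L)$, and $\rho$ is given by (1.6). Writing $\mathbf 1=(1,\dots,1)$, we have $f(t\mathbf 1)=g(t)$ for $0\le t\le1$.

We obtain linear measurements of $a$ from difference quotients of $f$, as in [5]. The only change to that reduction is that we subdivide into many parts at a time, which keeps the number of rounds small. Put

$$\bar s:=\min\{1,s-1\},\qquad \kappa:=\Big\lceil\frac{2s+1}{\bar s}\Big\rceil,\qquad m:=\Big\lfloor\frac L{4\kappa}\Big\rfloor,\qquad k:=\Big\lfloor\frac{c_0L}{\Lambda}\Big\rfloor.$$

If $m<\lceil s\rceil$ or $k=0$, we output $\hat f=0$. Otherwise $1\le L/k\le2\lambda/c_0$, so

$$\lambda\le\lambda(N/k)\le\big(2+\log(2/c_0)\big)\lambda.$$

We can therefore fix $c_0\le1$ so small that the algorithm of §3, with this $k$, uses at most $L/2$ measurements. It takes $O(\lambda)$ rounds.

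**QFSTEP1: Sample the profile.** Query $g(i/m)$ for $i=0,\dots,m$. Let $\Delta$ be the largest absolute divided difference over two adjacent points, and select an interval where it is attained.

**QFSTEP2: Shorten the interval.** Divide the selected interval into $m$ equal parts, query their endpoints, and select a part with the largest absolute divided difference. After $\kappa-1$ such steps we have an interval $[\alpha,\alpha+h]$ with $h=m^{-\kappa}$ and $|g(\alpha+h)-g(\alpha)|\ge\Delta h$.

**QFSTEP3: Measure the direction.** If $\Delta=0$, set $\hat a=0$. Otherwise obtain $\hat a$ from the algorithm of §3, answering each measurement $\phi\in[0,1]^N$ by

$$\frac{f(\alpha\mathbf 1+h\phi)-g(\alpha)}{g(\alpha+h)-g(\alpha)}. \tag{5.1}$$

**RFSTEP: Assemble the approximation.** On each interval $[i/m,(i+1)/m]$, let $\hat g$ be the polynomial that interpolates $g$ at $\lceil s\rceil$ consecutive grid points, including the two endpoints. With $\pi$ the nearest point map onto $[0,1]$, set $\hat f(x):=\hat g(\pi(\hat a\cdot x))$.

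**Theorem 5.1** *This algorithm depends only on $s,N,L$ and uses at most $L$ queries in at most $C\lambda$ rounds. For every $f\in\mathcal R_\delta$,*

$$\|f-\hat f\|_{C(\Omega)}\le CM_0\big(L^{-s}+\rho+\delta\big), \tag{5.2}$$

*where $C$ depends only on $s$ and $q$.*

**Proof:** If $m<\lceil s\rceil$ or $k=0$, then $L^{-s}+\rho$ is bounded below and (5.2) is immediate. Otherwise the first two steps use at most $\kappa m+1\le L/2$ queries in $\kappa$ rounds, which gives the stated counts.

The standard interpolation estimate gives $\|g-\hat g\|_{C[0,1]}\le CM_0m^{-s}$. Since $a\cdot x\in[-\delta,1+\delta]$,

$$|f(x)-\hat f(x)|\le M_0\delta+\big|g(\pi(a\cdot x))-g(\pi(\hat a\cdot x))\big|+CM_0m^{-s}. \tag{5.3}$$

Suppose first that $\Delta<M_0m^{-s}$. All grid values are then within $\Delta$ of $g(0)$, so $\|\hat g-g(0)\|_{C[0,1]}\le C\Delta$. The oscillation of $g$ on $[0,1]$ is thus at most $CM_0m^{-s}$, and (5.2) follows from (5.3).

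Now suppose that $\Delta\ge M_0m^{-s}$. By the mean value theorem, (5.1) equals $(\phi\cdot a)g'(t_1)/g'(t_0)$, where $|g'(t_0)|\ge\Delta$. Since $-1\le\phi\cdot a\le2$, we have $|t_1-t_0|\le2h$. Each measurement therefore has error at most

$$\tau:=2M_0(2h)^{\bar s}/\Delta\le4m^{-s-1}.$$

Keeping the $k$ largest positive entries of $a$ shows that

$$\sigma_k^+(a)\le\delta+\min\{2,\,CM_1k^{1-1/q}\}\le\delta+C\rho.$$

Theorem 3.2 now gives $\|a-\hat a\|_1\le C(\delta+\rho+L^{-s})$. The middle term of (5.3) is at most $M_0\|a-\hat a\|_1$, which completes the proof. □

**Theorem 5.2** *Fix $A\ge1$ and consider any algorithm with at most $L$ point queries. Suppose that $\delta\ge\rho\lambda^{-A}$, or that the algorithm has at most $\lambda^A$ rounds. Then*

$$\sup_{f\in\mathcal R_\delta}\|f-\hat f\|_{C(\Omega)}\ge cM_0\big(L^{-s}+\rho\big),$$

*where $c>0$ depends only on $s,q,A$.*

**Proof:** The term $L^{-s}$ is obtained as in [5]. Answer zero to every query. Some subinterval of $[0,1]$ of length $1/(L+1)$ contains no first coordinate of a query point in its interior. It supports a bump $g$ of height $cM_0L^{-s}$ and $C^s$ norm at most $M_0$. The algorithm cannot distinguish $g(x_1)$ from $-g(x_1)$.

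For the term $\rho$, let $k\ge1$ be an integer to be chosen, and put $h:=\min\{1/(2k),\,M_1(4k)^{-1/q}\}$. For $b\in\mathbb R^{N-1}$, define

$$a^b:=\Big(1-h\sum_ib_i,\ hb\Big),\qquad f_b(x):=\frac{M_0}3\,a^b\cdot x.$$

We claim that $f_b\in\mathcal R_\delta$ whenever

$$\|b\|_q^q\le2k,\qquad 0\le\sum_ib_i\le2k,\qquad h\|b^-\|_1\le\delta. \tag{5.4}$$

Indeed, the first entry of $a^b$ then lies in $[0,1]$, and $hb_j^*\le M_1(2j)^{-1/q}\le M_1(j+1)^{-1/q}$. The profile $t\mapsto M_0t/3$ has $C^s$ norm at most $M_0$.

Each value $f_b(x)$ is a known affine function of $b$. The algorithm therefore defines a scheme on $\mathbb R^{N-1}$ with $L$ measurements and no more rounds; we let it stop on answers for which it is undefined. If $b,b'$ satisfy (5.4) and lie in one fiber, then the error for $f_b$ or for $f_{b'}$ is at least

$$\tfrac12\|f_b-f_{b'}\|_{C(\Omega)}\ge\tfrac1{12}M_0h\|b-b'\|_1.$$

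Since $M_1\ge1$, we have $hk\ge c\rho$ whenever $k\le C\max\{1,L/\Lambda\}$. It suffices to find such a $k$ and such a pair with $\|b-b'\|_1\ge k/4$.

Suppose first that $N/L\ge C_2$, and take

$$k:=\lceil C_1L/\Lambda\rceil,\qquad \gamma:=\tfrac14\lambda^{-\max\{A,1/q\}},\qquad \lambda':=\lambda\big((N-1)/k\big),$$

where $C_1\ge1$ and $C_2$ are to be chosen. We have $L/\lambda\le k\le(C_1+1)L$. If $C_2$ is large in terms of $C_1$, then $N-1\ge64k$ and $\lambda/2\le\lambda'\le2\lambda$.

For $r\le\lambda^A$, both $\log(700\lambda'^3/\gamma)$ and $\log(2r/\gamma)$ are at most $C_3(1+\log\lambda)$, where $C_3\ge1$ depends only on $A$ and $q$. On the other hand, $k\lambda'/8\ge C_1L(1+\log\lambda)/16$. We take $C_1=16C_3$ and apply Lemma 4.3, using case (i) if $\delta\ge\rho\lambda^{-A}$ and case (ii) otherwise.

This gives $b=u+\zeta$ and $b'=u'+\zeta'$ in one fiber, with $\|b-b'\|_1\ge k/2$. Since $\zeta$ has at most $L$ nonzero entries,

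$$\|b\|_q^q\le k+L^{1-q}(\gamma k)^q\le k(1+\lambda\gamma^q)\le2k.$$

Also $|\sum_ib_i-k|\le\gamma k$. In case (ii) we have $b\ge0$. In case (i) we have $h\|b^-\|_1\le\gamma hk\le\gamma\rho\le\delta$. So $b$ satisfies (5.4), and the same holds for $b'$.

Finally, suppose that $N/L<C_2$. Here we use the cube argument of [5], with $k=N-1\le CL/\Lambda$. The fiber through $\frac12\mathbf 1$ is $\frac12\mathbf 1+V$, where $V$ is a subspace of codimension at most $L$. An extreme point $v$ of $V\cap[-\frac12,\frac12]^k$ has at least $k-L\ge k/4$ entries of modulus $\frac12$. The vectors $\frac12\mathbf 1\pm v$ satisfy (5.4) and form the required pair. □

## 6 Concluding remarks

### 6.1 The requirement of exact positivity

Theorem 4.4 settles (1.4) for all $k$ and $N$. If the guarantee is required only for exactly nonnegative inputs, our algorithm still applies, but the lower bound is less complete. Since one can always take $r\le n$, the second part of that theorem gives

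$$n\ge c\,\frac{k\lambda(N/k)}{\log\big(2k\lambda(N/k)\big)}$$

for unrestricted adaptivity. This matches (1.5) when $k$ is bounded by a fixed power of $\lambda(N/k)$. We have not proved a matching bound for larger $k$.

The same gap remains for $\mathcal R_0$. By Theorem 5.2, any further improvement in order would need more than $\lambda(N/L)^A$ rounds for every fixed $A$. It would also have to fail once a negative part of size $\rho\lambda(N/L)^{-A}$ is allowed.

### 6.2 Comparison with widths and entropy

Carl's inequality [3] bounds entropy numbers in terms of Gelfand widths, and is a standard source of the logarithm in (1.3). Our algorithm shows that it does not extend to adaptive recovery on convex sets, even in a Hilbert space.

Let $a$ lie in the probability simplex of $\mathbb R^N$, and take for $u$ in §3 the entries of $a$ that exceed $1/k$. With exact measurements, every cell containing such an entry is heavy. By the proof of Theorem 3.2, all these entries are isolated, so $\|a-\hat a\|_2\le k^{-1/2}$. The least $\ell_2$ error $E_m$ on the simplex with fewer than $m$ adaptive measurements therefore satisfies $E_m\le C\sqrt{\Lambda(N)/m}$.

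For $N=n^2$, the family $k^{-1}\mathcal C$ from (4.4), with $k$ of order $n/\log n$, shows that the $n$-th dyadic entropy number of the simplex satisfies $e_n\ge c\sqrt{\log N/n}$. So no inequality $ne_n\le C\max_{m\le n}mE_m$ can hold with an absolute constant. Theorem 4.1 gives an entropy bound that does hold, once the algorithm is required to be accurate on a neighborhood of the set.
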